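\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Instability of Picard iterations for the Monge--Amp\`ere equation in dimension three and higher, with and without polynomial extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A popular way of solving the Monge--Amp\`ere equation is a Picard iteration in which each step is a Poisson problem. In the plane, the iteration of Benamou, Froese and Oberman is linearly stable at every smooth uniformly convex solution. We prove that no iteration of this kind has that property in dimension $d\geq3$. On every bounded convex domain, and for every smooth, consistent and nondegenerate right-hand side depending pointwise on the Hessian and the data, the linearized iteration has spectral radius greater than one at some smooth uniformly convex solution. For a class that contains the iterations of Froese--Oberman and of Awanou, no damping removes the instability, and any finite set of nonreal eigenvalues can be prescribed approximately, up to a small scale factor. For this class we then consider isogeometric discretizations on the cube, with spline degree $p>1+d/2$, fine meshes and sufficiently accurate multigrid solves. For each bound on the restart number there is a problem for which every nontrivial extrapolation with fixed weights is unstable, while restarted reduced rank extrapolation converges to a non-solution from an open truncated cone of starting points with vertex at the discrete solution. Conversely, for each given problem, suitable mesh-independent weights restore local convergence.
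\end{abstract}

\section{Introduction}\label{sec1}

The Monge--Amp\`ere equation is fully nonlinear, and it is attractive to reduce it to a sequence of Poisson problems, for which fast multigrid solvers exist. Benamou, Froese and Oberman \cite{BFO} introduced such a Picard iteration in the plane. Froese and Oberman \cite[Section 4.2]{FO} wrote down its $d$-dimensional form, and Awanou \cite{Aw1} proposed and tested a variant with another constant. Mouhssine, Ratnani and Sadok \cite{MRS} combined the iteration with isogeometric analysis (IGA), multigrid, and restarted reduced rank or minimal polynomial extrapolation (RRE, MPE). They formulate the iteration in dimension $d$. In their planar experiments a fixed restart number gives iteration counts that do not depend on the mesh size or on the spline degree.

The basic question about these solvers is whether they converge when the solution is smooth and uniformly convex and the initial guess is close to it. In the plane, linear stability follows from the classical Cordes argument (Remark~\ref{rem2d}). In any dimension, the time marching or L-scheme \cite{Aw2,KMMT} has a self-adjoint linearization, and it is stable once its parameter has been adapted to the size of the unknown Hessian. For the parameter-free iterations of \cite{FO,Aw1} with $d\geq3$, we know of no earlier proof or disproof of local convergence. The general theory of restarted extrapolation \cite{JS,Sidi} does not decide the question either, since it needs a contractive iteration or a restart number as large as the degree of a minimal polynomial.

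We show that the answer is negative, and that the obstruction does not depend on how the equation is split. For $d\geq3$, every Poisson iteration in the sense of Definition~\ref{defP} is linearly unstable at some smooth uniformly convex solution. For the iterations of \cite{FO,Aw1}, and more generally under condition (A) below, the instability survives every damping. For splines of degree $p>1+d/2$ on fine meshes of the cube, it cannot be cured by extrapolation with a restart number chosen in advance: fixed weights give an unstable method, RRE stalls from an open set of starting points, and MPE can break down. The order of the quantifiers matters, because for each single problem a sufficiently long extrapolation does restore local convergence.

These facts come from one spectral result. Under (A), the linearized equation preconditioned by the Laplacian can have nonreal eigenvalues in any prescribed finite configuration near the origin, with almost orthogonal eigenfunctions. We begin with a complex elliptic operator that has a kernel. We then laminate its coefficients repeatedly. Three laminations in three different directions halve the differences between the complex phases of the coefficients, and the kernel persists. The nearly real operator so obtained is finally realized by thin layers in the Hessian of a convex function.

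Several tools are borrowed. The lamination formula is classical \cite{BLP}, and the corrugation and reparametrization of loops come from convex integration \cite{Gromov}. Laminates were used for counterexamples to elliptic regularity in \cite{AFS}. A different pathology of nondivergence equations that first appears in dimension three is due to Nadirashvili \cite{Nad}. The stagnation of minimal residual methods on a cyclic matrix, and the simultaneous breakdown of their Galerkin counterparts, are well known \cite{Brown}. What is new is the halving construction and the fact that such spectra occur for the Monge--Amp\`ere equation.

The paper is organized as follows. Section~\ref{sec2} describes the Picard iterations and their linearization. Section~\ref{sec3} contains the construction, the spectral result (Theorem~\ref{th1}) and the instability of all Poisson iterations (Theorem~\ref{th2}). Section~\ref{sec4} treats the nonlinear discrete iteration with multigrid and extrapolation; the negative result is Theorem~\ref{th3} and its converse is Theorem~\ref{th4}. Section~\ref{sec5} discusses the scope of the results.

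\section{Picard iterative methods for the Monge--Amp\`ere equation}\label{sec2}

\subsection{Description of the iterations}

Let $\Omega\subset\R^d$ be bounded, open and convex. We consider
\begin{equation}\label{MA}
\det D^2u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\qquad u\text{ convex}.
\end{equation}
Smooth means $C^\infty$ up to the boundary. We call $u$ \emph{admissible} if it is smooth and $D^2u$ is positive definite on $\overline\Omega$. Such a function solves \eqref{MA} with smooth data and $f>0$.

\begin{definition}\label{defP}
A \emph{Poisson iteration} has the form
\begin{equation}\label{Picard}
\Delta u^{n+1}=\Phi(D^2u^n,f)\ \text{ in }\Omega,\qquad u^{n+1}=g\ \text{ on }\partial\Omega .
\end{equation}
Here $\Phi$ is real and smooth near the pairs $(H,\det H)$ with $H$ symmetric positive definite, and for all such $H$
\[
\Phi(H,\det H)=\tr H,\qquad c(H):=\partial_f\Phi(H,\det H)\neq0 .
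\]
\end{definition}

The first condition says that solutions of \eqref{MA} are fixed points. The second says that $\tr H=\Phi(H,f)$ is a nondegenerate way of writing $\det H=f$. With $e_1,\dots,e_d$ the canonical basis, we shall often assume that
\begin{equation}\tag{A}
c>0\qquad\text{and}\qquad \lim_{t\to\infty}c(I+te_ke_k^T)=0,\quad k=1,\dots,d .
\end{equation}

\begin{example}\label{ex1}
Let $\Phi(H,f)=\big((\tr H)^d+C(f-\det H)\big)^{1/d}$ with $C>0$. The choice $C=d!$ is that of \cite{BFO,FO,MRS}, and $C=d^d$ is that of \cite{Aw1}. Here $c(H)=C/(d\,(\tr H)^{d-1})$, so (A) holds. The L-scheme $\Phi=\tr H+(f-\det H)/\Lambda$ has constant $c$ and does not satisfy (A).
\end{example}

\subsection{The linearized iteration}

Let $X=H^1_0(\Omega;\C)$, $(v,\varphi)_0=\int v\bar\varphi$ and $(v,\varphi)_1=\int\nabla v\cdot\nabla\bar\varphi$. We use the norm $\|\cdot\|_1$ on $X$. Differentiating $\Phi(H,\det H)=\tr H$ gives $\partial_H\Phi=I-c(H)\cof H$. The linearization of \eqref{Picard} at an admissible $u$ is therefore $I-B$, where
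\begin{equation}\label{defB}
Bv=B_uv=\Delta^{-1}(A:D^2v),\qquad A=c(D^2u)\cof D^2u .
\end{equation}
Damping with a factor $\omega>0$ replaces it by $I-\omega B$. As an operator on $X$,
\[
B=S+K,\qquad (Sv,\varphi)_1=\int A\nabla v\cdot\nabla\bar\varphi,\qquad (Kv,\varphi)_1=\int(\operatorname{div}A\cdot\nabla v)\,\bar\varphi .
\]
The operator $K$ is compact. The operator $S$ is self-adjoint with spectrum in $[a_-,a_+]$, where $a_\pm$ are the extreme eigenvalues of $A$ over $\overline\Omega$. Outside this interval $B-z$ is Fredholm of index zero, and by the analytic Fredholm theorem the spectrum of $B$ consists there of isolated eigenvalues. The spectrum is symmetric about the real axis. If $c>0$, then $a_->0$, and $B$ is invertible by the weak maximum principle \cite[Theorem 8.1]{GT}.

\begin{remark}\label{rem2d}
Take $d=C=2$ in Example~\ref{ex1}. Then $I-A=D^2u/\Delta u$ has Frobenius norm less than one on $\overline\Omega$, and $[a_-,a_+]\subset(0,1)$. On a convex domain $\Delta:H^2\cap X\to L^2$ is invertible and $\|D^2v\|_0\leq\|\Delta v\|_0$ \cite{Gris}. For $|1-z|\geq1$, a Neumann series shows that $(A-z):D^2=(1-z)\Delta-(I-A):D^2$ maps $H^2\cap X$ onto $L^2$. Hence $B-z$ has dense range and index zero, so it is invertible. Thus $I-B_u$ has spectral radius less than one for every admissible $u$ in the plane.
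\end{remark}

\section{The spectrum of the linearized Picard iteration}\label{sec3}

From now on $d\geq3$.

\subsection{Persistence of eigenvalues}

An eigenvalue of an operator function $T(\tau)$ is a point where $\ker T(\tau)\neq\{0\}$. The first lemma is a standard fact on regular convergence \cite{Karma}, and we include its short proof.

\begin{lem}\label{lemR}
Let $T_n,T$ be holomorphic functions on an open disc, whose values are Fredholm operators of index zero from $X$ to a Hilbert space. Assume:
\begin{itemize}
\item[(R)] if, along a subsequence, $\tau_n\to\tau$ in the disc, $v_n$ is bounded and $T_n(\tau_n)v_n\to w$, then a further subsequence of $v_n$ converges in norm to a solution of $T(\tau)v=w$.
\end{itemize}
If $\tau_0$ is an isolated eigenvalue of $T$, then for large $n$ there are isolated eigenvalues $\tau_n$ of $T_n$ with $\tau_n\to\tau_0$. Any unit vectors $v_n\in\ker T_n(\tau_n)$ have a subsequence converging to a unit vector of $\ker T(\tau_0)$.
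\end{lem}

\begin{proof}
Take a small circle around $\tau_0$ containing no eigenvalue of $T$. By (R) with $w=0$, the operators $T_n(\tau)$ are uniformly bounded below on this circle for large $n$. They are therefore invertible there, and the eigenvalues of $T_n$ are isolated. Suppose that infinitely many $T_n$ have no eigenvalue inside the circle. For these $n$ the maximum principle bounds $T_n(\tau_0)^{-1}$ uniformly. Applying (R) to $T_n(\tau_0)^{-1}w$ shows that $T(\tau_0)$ is onto. This is impossible for an operator of index zero with a kernel. The last assertion is (R) with $w=0$.
\end{proof}

By a \emph{family} we mean a complex symmetric matrix $b(x,\tau)$, smooth in $(x,\tau)$ and holomorphic in $\tau$. We write $b_i$ for the entries of a diagonal family. We attach to $b$ the operators $L_b(\tau)=b(\cdot,\tau):D^2$ from $X$ to $H^{-1}$, and we speak of the eigenvalues and kernels of $b$.

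The family is \emph{elliptic} at $\tau$ if for each $x\in\overline\Omega$ there is $\vartheta\in\C$ such that $\Re(\vartheta b(x,\tau))$ is positive definite. For a diagonal family this means that the entries lie in an open half-plane bounded by a line through $0$. The condition is open, and convex in $\vartheta$. A partition of unity therefore gives a smooth function $\vartheta(x)$ that works for all nearby $\tau$. Testing with $\bar\vartheta v$ gives
\begin{equation}\label{Garding}
\|v\|_1\leq C\big(\|L_b(\tau)v\|_{H^{-1}}+\|v\|_0\big).
\end{equation}
Here $C$ depends only on $\vartheta$, on a lower bound for $\Re(\vartheta b)$, and on bounds for $b_{ij}$ and $\partial_ib_{ij}$. Moreover $-\vartheta L_b(\tau)$ is coercive up to a compact operator, so $L_b(\tau)$ is Fredholm of index zero.

\begin{lem}\label{lemH}
Let $b^n,b$ be families on a disc, with $b$ elliptic. Assume that
\begin{itemize}
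\item[i)] $b^n_{ij}$, $\partial_ib^n_{ij}$ and $\partial_i\partial_jb^n_{ij}$ (no summation) are bounded uniformly in $n,x,\tau$;
\item[ii)] $\Re(\vartheta b^n)\geq I$ for one smooth function $\vartheta(x)$ and all large $n$;
\item[iii)] $b^n(\cdot,\tau)\to b(\cdot,\tau)$ weakly-$*$ in $L^\infty$ for each $\tau$.
\end{itemize}
Then $L_{b^n}$ and $L_b$ satisfy (R).
\end{lem}

\begin{proof}
Let $\tau_n\to\tau$, $L_n=L_{b^n}(\tau_n)$ and $L=L_b(\tau)$. By Cauchy's estimates, $b^n(\cdot,\tau_n)\to b(\cdot,\tau)$ weakly-$*$. For $v\in C_c^\infty(\Omega)$ we get $L_nv\to Lv$ weakly in $L^2$, hence strongly in $H^{-1}$. The $L_n$ are uniformly bounded by i), so $L_nv\to Lv$ in $H^{-1}$ for every $v\in X$.

Now let $v_n$ be bounded and $L_nv_n\to w$. Along a subsequence, $v_n\to v$ weakly in $X$ and strongly in $L^2$. For $\varphi\in C_c^\infty(\Omega)$,
\[
\langle L_nv_n,\varphi\rangle=\sum_{i,j}\int v_n\,\partial_i\partial_j(b^n_{ij}\varphi).
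\]
The second factors are bounded by i) and converge as distributions, hence weakly-$*$. So $Lv=w$. It follows that $L_n(v_n-v)\to0$. By i) and ii), the estimate \eqref{Garding} is uniform in $n$, and it gives $v_n\to v$ in $X$.
\end{proof}

\subsection{Complex elliptic operators with a kernel}

\begin{lem}\label{lemK}
Let $U\subset\Omega$ be open and nonempty. There are $\lambda_1,\dots,\lambda_d\in C_c^\infty(U;\C)$ with $|\Im(\lambda_i-\lambda_l)|\leq2.6$ for all $i,l$, such that $\sum_ie^{\lambda_i}\partial_i^2$ has a nontrivial kernel in $X$.
\end{lem}

\begin{proof}
For a function $v$ put $M(v)=(0,\partial_2^2v,\partial_3^2v,0,\dots,0)$. We first find a closed ball $D\subset U$ and a function $v\in X\cap C^\infty(\Omega)$ such that
\begin{equation}\label{start}
\supp\Delta v\subset\operatorname{int}D,\qquad M(v)\neq0\ \text{ on }D .
\end{equation}
Take a radial $g_0\in C_c^\infty(\R^d)$ with $g_0\geq0$ and $g_0(0)>0$. Let $V$ be the decaying radial solution of $\Delta V=g_0$. With $r=|x|$ and $\alpha=V'(r)/r>0$ we have
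\[
\partial_i^2V=\alpha-(d\alpha-g_0)\,x_i^2/r^2 .
\]
Also $D^2V$ is positive definite for $r<r_0$, for some $r_0>0$. Thus $M(V)(x)=0$ implies $|x_2|=|x_3|\geq t:=r_0/\sqrt d$. This cannot hold at both $x$ and $x-te_2$, since that would force $x_2=t/2$. So $v_0(x)=V(x)+\ii V(x-te_2)$ satisfies $M(v_0)\neq0$ on $\R^d$. Let $D_0$ be a closed ball centred at $0$ whose interior contains $\supp\Delta v_0$, and let $x^0\in U$. Define $v$ as $v_0((x-x^0)/\rho)$ minus the harmonic function with the same boundary values on $\partial\Omega$. The harmonic function is bounded independently of $\rho$, and so is its Hessian near $x^0$. On $D=x^0+\rho D_0$ the first term has $|M|\geq c_0\rho^{-2}$ with $c_0>0$. Hence \eqref{start} holds for small $\rho$.

Put $N(v)=\overline{M(v)}/|M(v)|^2$ on $D$, so that $\sum_iN_i(v)\partial_i^2v=1$. Put $\beta=-(\Delta v)N(v)$, extended by zero. Then $\beta_1=0$ and $\sum_i(1+\beta_i)\partial_i^2v=0$. This equation need not be elliptic, and we repair it by a corrugation.

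Let $J_0$ be the Bessel function and $j_0<2.41$ its first positive zero. Choose $0<t_1<j_0$ with $J_0(t_1)\sup|\beta|\leq1/10$. Choose $\chi\in C_c^\infty(\operatorname{int}D;[0,1])$ equal to $1$ on $\supp\beta$. The function
\[
\Gamma(x,y)=\frac{\exp\big(\ii t_1\chi(x)\cos2\pi y\big)}{J_0(t_1\chi(x))}
\]
has mean one in $y$, and $|\Gamma|\geq\max(1,10|\beta|)$. Let $\psi(x,y)$ be the periodic solution with mean zero of $\partial_y^2\psi=-(\Gamma-1)\sum_{i\geq2}\partial_i^2v$. It vanishes for $x\notin\supp\chi$. Put $v_n=v+n^{-2}\psi(x,nx_1)\in X$ and $\Gamma_n=\Gamma(x,nx_1)$. Then $\partial_1^2v_n=\partial_1^2v+\partial_y^2\psi+O(1/n)$, and $\partial_i^2v_n=\partial_i^2v+O(n^{-2})$ for $i\geq2$. Consequently
\[
R_n:=\partial_1^2v_n+\sum_{i\geq2}(\Gamma_n+\beta_i)\partial_i^2v_n=O(1/n),\qquad\supp R_n\subset\supp\chi .
\]
For large $n$, $M(v_n)$ is bounded away from zero on $D$. In particular $v_n\neq0$, and
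\[
\partial_1^2v_n+\sum_{i\geq2}\Gamma_n(1+\delta_i)\partial_i^2v_n=0,\qquad \delta_i=\frac{\beta_i-R_nN_i(v_n)}{\Gamma_n},\qquad|\delta_i|\leq\frac19 .
\]
Take $\lambda_1=0$ and $\lambda_i=\ii t_1\chi\cos(2\pi nx_1)-\log J_0(t_1\chi)+\log(1+\delta_i)$ for $i\geq2$. The bound follows from $j_0+\arcsin(1/9)<2.6$.
\end{proof}

The kernel of this operator is finite dimensional, and its elements are harmonic outside a compact subset of $U$. The next lemma makes several such kernels almost orthogonal.

\begin{lem}\label{lemO}
Let $W\subset X$ be finite dimensional and $\eta>0$. There is a nonempty open set $U\subset\Omega$ such that every $v\in X$ which is harmonic outside a compact subset of $U$ satisfies $|(v,w)_a|\leq\eta\|v\|_a\|w\|_a$ for $w\in W$ and $a=0,1$.
\end{lem}

\begin{proof}
Fix $x^*\in\partial\Omega$ and let $U=\{x\in\Omega:|x-x^*|<\rho\}$. By density, it suffices to show for fixed $w\in C_c^\infty(\Omega)$ that $|(v,w)_a|/\|v\|_a\to0$ as $\rho\to0$, uniformly in $v$. For $a=1$ the product vanishes as soon as $U$ misses $\supp w$.

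For $a=0$, let $\Psi=\Delta^{-1}w\in X$. Since $\Omega$ is convex, barriers on supporting slabs give $|\Psi|\leq C\dist(\cdot,\partial\Omega)$. Interior estimates then show that $\nabla\Psi$ is bounded. Let $\chi$ be a standard cutoff equal to $1$ for $|x-x^*|\leq\rho$ and to $0$ for $|x-x^*|\geq2\rho$. As $(1-\chi)\Psi$ vanishes on $U$,
\[
(v,w)_0=-(v,\Psi)_1=-(v,\chi\Psi)_1=(v,\Delta(\chi\Psi))_0 .
\]
The function $\Delta(\chi\Psi)$ is $O(1/\rho)$ and its support has measure $O(\rho^d)$. Hence $|(v,w)_0|\leq C\rho^{d/2-1}\|v\|_0$.
\end{proof}

\subsection{Lamination}\label{sec33}

Fix $\eta>0$ and distinct points $\tau_1,\dots,\tau_m$ in the open upper half-plane. We call subspaces $N_1,\dots,N_m$ of $X$ \emph{almost orthogonal} if
\begin{equation}\label{orth}
|(v,w)_a|+|(v,\bar w)_a|<\eta\,\|v\|_a\|w\|_a,\qquad a=0,1,
\end{equation}
for all nonzero $v\in N_j$ and $w\in N_l$ with $j\neq l$. Using Lemmas~\ref{lemO} and~\ref{lemK} alternately, we obtain vectors $\lambda^1,\dots,\lambda^m$ as in Lemma~\ref{lemK} whose kernels are almost orthogonal. At each stage, $W$ is spanned by the previous kernels and their conjugates.

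For $s\geq0$ and $\alpha_0>0$ set
\[
\sigma_s(\tau)=\frac{\tau}{\tau+s},\qquad\kappa(\tau)=1+\alpha_0\sum_{s=1}^{2m}\sigma_s(\tau),\qquad\kappa_1=1,\quad\kappa_2=\dots=\kappa_d=\kappa .
\]
Let $\Theta_j$ be open discs centred at $\tau_j$, of radius less than $\eta$, with disjoint closures in the upper half-plane. Let $\Theta$ be their union. For $\tau\in\overline\Theta_j$ put
\begin{equation}\label{nu0}
\nu_i(x,\tau)=(1+\tau-\tau_j)\lambda_i^j(x)-\log\kappa_i(\tau).
\end{equation}
We fix $\alpha_0$ and the radii so small that, on $\overline\Omega\times\overline\Theta$,
\begin{equation}\label{spread}
|\log\kappa|\leq0.1,\qquad|\Im(\nu_i-\nu_l)|\leq2.8\quad\text{for all }i,l .
\end{equation}

\begin{definition}
A family is \emph{resonant} if for each $j$ it has an isolated eigenvalue $\tau_j'\in\Theta_j$ at which it is elliptic, and the kernels at $\tau_1',\dots,\tau_m'$ are almost orthogonal.
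\end{definition}

The diagonal family $\kappa_ie^{\nu_i}$ is resonant with $\tau_j'=\tau_j$. Indeed, $\sum_i\exp(t\lambda_i^j)\partial_i^2$ is elliptic for $t$ in a complex neighbourhood of $[0,1]$ and invertible at $t=0$, so its eigenvalue $t=1$ is isolated.

Multiplication by a nonvanishing scalar family preserves resonance. We also have the following \emph{persistence principle}. If $b$ is resonant and Lemma~\ref{lemH} applies to $b^n,b$ near each $\tau_j'$, then $b^n$ is resonant for all large $n$. The eigenvalues come from Lemma~\ref{lemR}. If \eqref{orth} failed for infinitely many $n$, the last assertion of that lemma would show that it fails for $b$. The principle applies in particular if $b^n\to b$ in $C^2(\overline\Omega)$, locally uniformly in $\tau$.

\begin{lem}\label{lemL}
Let $\hat b(x,y,\tau)$ be a diagonal family, smooth and $1$-periodic in an additional variable $y$, with $\hat b_k\equiv1$ for some $k$. Assume that for each $(x,\tau)\in\overline\Omega\times\Theta$ there is $\vartheta\in\C$ with $\Re(\vartheta\hat b_i(x,y,\tau))>0$ for all $i$ and $y$. Let $t_a(x)\geq0$ be finitely many smooth functions with sum one, and let $y_a\in\R$. If $\sum_at_a(x)\hat b(x,y_a,\tau)$ is resonant, then $\hat b(x,Y(x),\tau)$ is resonant for some smooth real function $Y$.
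\end{lem}

\begin{proof}
Let $\rho_\delta$ be a smooth, positive, periodic approximate identity, and put $\rho(x,y)=\sum_at_a(x)\rho_\delta(y-y_a)$. As $\delta\to0$, the family $b=\int_0^1\hat b\rho\,dy$ converges in $C^2$ to the given one. Fix $\delta$ so that $b$ is resonant.

The map $y\mapsto\int_0^y\rho(x,y')\,dy'$ is a diffeomorphism of $\R$ that commutes with integer translations. Let $Y_\rho(x,\cdot)$ be its inverse. Then $\hat b(x,Y_\rho(x,y),\tau)$ is periodic in $y$ with mean $b$. Hence $b^n=\hat b(x,Y_\rho(x,nx_k),\tau)$ satisfies iii) of Lemma~\ref{lemH}. Condition i) holds because $b^n_k\equiv1$, while the other entries are never differentiated with respect to $x_k$. Condition ii) holds near each $\tau_j'$ by compactness and a partition of unity. The persistence principle concludes the proof.
\end{proof}

The next lemma is the central step, and the one that needs three directions.

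\begin{lem}\label{lemHalf}
For every $\Lambda_0>0$ there is a resonant diagonal family
\begin{equation}\label{form}
b_i=a_i(x)\,\kappa_i(\tau)\,e^{\nu_i(x,\tau)}
\end{equation}
with $a_i>0$ smooth and independent of $\tau$, and with $|\nu_i-\nu_l|\leq\Lambda_0$ on $\overline\Omega\times\overline\Theta$ for all $i,l$.
\end{lem}

\begin{proof}
Consider a resonant family \eqref{form} satisfying \eqref{spread}. One is given by \eqref{nu0} with $a_i=1$. Put $\Lambda_{il}=\sup|\nu_i-\nu_l|$, and suppose that all $\Lambda_{il}\leq\Lambda$. Fix a direction $k$. For $l\neq k$ and $\delta>0$ define
\[
(\pi_{il},a_{il})=\begin{cases}(0,\ 1),&i=k,\\ \big(1,\ (d-1)a_l/a_k\big),&i=l,\\ (1/2,\ \delta),&\text{otherwise.}\end{cases}
\]
Take a smooth periodic partition of unity $(\varphi_l)_{l\neq k}$ and points $y_l$ with $\varphi_l(y_l)=1$. Set
\[
\hat\nu_i=\sum_{l\neq k}\varphi_l(y)\,\pi_{il}\,(\nu_l-\nu_k),\qquad\hat b_i=\frac{\kappa_i}{\kappa_k}\,e^{\hat\nu_i}\prod_{l\neq k}a_{il}^{\varphi_l(y)} .
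\]
Then $\hat b_k\equiv1$. Each $\hat\nu_i$ lies in the convex hull of $\nu_1-\nu_k,\dots,\nu_d-\nu_k$. By \eqref{spread}, for fixed $(x,\tau)$ the arguments of all the $\hat b_i(x,y,\tau)$ lie in an interval of length $2.9<\pi$. Moreover
\[
\frac1{d-1}\sum_{l\neq k}\hat b(x,y_l,\tau)=\frac{b}{b_k}+O(\delta)\quad\text{in }C^2,
\]
and this family is resonant for small $\delta$. Apply Lemma~\ref{lemL} and multiply by $\kappa_k$. We obtain a new resonant family \eqref{form}, with exponents $\hat\nu_i(x,Y(x),\tau)$ that again satisfy \eqref{spread}.

For $i,i'\neq k$ we have $|\pi_{il}-\pi_{i'l}|\leq1/2$. The new differences therefore satisfy
\[
\Lambda'_{ii'}\leq\Lambda/2\quad(i,i'\neq k),\qquad\Lambda'_{ik}\leq\max(\Lambda_{ik},\Lambda/2).
\]
So all differences stay at most $\Lambda$, those that were at most $\Lambda/2$ remain so, and those not involving $k$ become at most $\Lambda/2$. Perform this step for $k=1,2,3$ in succession. Every pair of indices avoids one of these three directions, so all differences are now at most $\Lambda/2$. Finitely many repetitions give the result.
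\end{proof}

We next pass to coefficients of a form that a Hessian can produce.

\begin{lem}\label{lemLay}
There is a resonant family
\begin{equation}\label{layered}
b=I-\sum_{r=1}^R\beta_r(x)\,\sigma_{s_r}(\tau)\,(I-e_{k_r}e_{k_r}^T),
\end{equation}
where the $s_r\geq0$ are constants and the $\beta_r:\overline\Omega\to[0,1)$ are smooth with pairwise disjoint supports.
\end{lem}

\begin{proof}
For any points $\tau_j'\in\overline\Theta_j$, consider the real linear map
\[
\R^{2m}\to\C^m,\qquad(\alpha_s)\mapsto\Big(\sum_{s=1}^{2m}\alpha_s\sigma_s(\tau_j')\Big)_{j}.
\]
It is invertible. Indeed, for an element of its kernel, $\sum_s\alpha_s/(\tau+s)$ has a numerator of degree less than $2m$ and vanishes at the $2m$ points $\tau_j',\overline{\tau_j'}$. By compactness there is $\Lambda_0>0$, independent of the $\tau_j'$, with the following property. If $|\nu^j|\leq\Lambda_0$ for all $j$, then the real solution of
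\[
1+\sum_{s=1}^{2m}\alpha_s\sigma_s(\tau_j')=\kappa(\tau_j')e^{\nu^j},\qquad j=1,\dots,m,
\]
is positive. This holds because the solution is $\alpha_s=\alpha_0$ when all $\nu^j=0$.

Take the family of Lemma~\ref{lemHalf} for this $\Lambda_0$ and divide it by its first entry. At its eigenvalues $\tau_1',\dots,\tau_m'$ it coincides with a family
\begin{equation}\label{Stieltjes}
b_1=1,\qquad b_i=a_i(x)+\sum_{s=1}^{2m}\alpha_{is}(x)\sigma_s(\tau)\quad(i\geq2),
\end{equation}
with smooth positive $a_i,\alpha_{is}$. For $\tau\notin(-\infty,0]$ the entries of \eqref{Stieltjes} have arguments between $0$ and $\arg\tau$, so the family is elliptic there. It is invertible at $\tau=1$ by the maximum principle. Its eigenvalues are therefore isolated, and it is resonant.

Choose a constant $0<\alpha<1$ smaller than all the $a_i$ and put $\alpha_{i0}=a_i-\alpha$. Since $\sigma_0=1$, the family \eqref{Stieltjes} equals
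\begin{equation}\label{comb}
t_*\diag(1,\tfrac\alpha2,\dots,\tfrac\alpha2)+\sum_{i=2}^d\sum_{s=0}^{2m}\frac{\alpha_{is}}{P}\,(I+P\sigma_se_ie_i^T)+t_II .
\end{equation}
Here $t_*=(1-\alpha)/(1-\alpha/2)<1$, and the constant $P$ is so large that $t_I=1-t_*-\sum\alpha_{is}/P\geq0$. With $\bar\beta=P/(1+P)$ we have
\[
1+P\sigma_s=\big(1-\bar\beta\sigma_{s/(1+P)}\big)^{-1}.
\]
Take smooth periodic functions $\chi_*,\chi_{is}$ with values in $[0,1]$ and disjoint supports, each attaining the value $1$. Put $\hat b_1=1$ and
\[
\hat b_i(y,\tau)=\big(1-(1-\tfrac\alpha2)\chi_*(y)\big)\prod_{s=0}^{2m}\big(1-\bar\beta\chi_{is}(y)\sigma_{s/(1+P)}(\tau)\big)^{-1},\qquad i\geq2 .
\]
This loop passes through all the matrices in \eqref{comb}. Its entries have arguments in $[0,\arg\tau]$, because $(1-\beta\sigma_s)^{-1}=1+\beta\tau/((1-\beta)\tau+s)$. By Lemma~\ref{lemL}, some $\hat b(Y(x),\tau)$ is resonant. Multiplying it by the nonvanishing scalar $\prod_{i,s}\big(1-\bar\beta\chi_{is}(Y(x))\sigma_{s/(1+P)}\big)$ gives a family of the form \eqref{layered}.
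\end{proof}

\subsection{Instability results}

\begin{theorem}\label{th1}
Let $d\geq3$, let $\Omega$ be bounded and convex, and let the Poisson iteration satisfy (A). Let $\zeta_1,\dots,\zeta_m$ be distinct points of the open lower half-plane, and let $\eta>0$. For every sufficiently small $\eps>0$ there is an admissible $u$, with $\|u-|x|^2/2\|_{C^1(\overline\Omega)}<\eta$, such that $B_u$ has distinct nonreal eigenvalues $z_1,\dots,z_m$ with
\[
|z_j-\eps\zeta_j|<\eps\eta,\qquad j=1,\dots,m,
\]
whose eigenspaces satisfy \eqref{orth}.
\end{theorem}

\begin{proof}
Use Section~\ref{sec33} with $\tau_j=-\zeta_j$, and take the family \eqref{layered}. Choose smooth cutoffs $\chi_r$ with values in $[0,1]$ and disjoint supports, such that $\chi_r=1$ on $\supp\beta_r$. Choose $\mu_-\in(0,1)$ with $\beta_r<1-\mu_-$ on $\overline\Omega$ for all $r$.

\emph{The profiles.} Fix $r$ and omit it from the notation. For $\mu>0$ put
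\[
w(\mu)=\frac1{c(I+(\mu-1)e_ke_k^T)},\qquad F(\mu)=\frac{\mu-1}{1+\eps\tau w(\mu)} .
\]
For $H=I+(\mu-1)e_ke_k^T$ we have $\cof H=e_ke_k^T+\mu(I-e_ke_k^T)$, and so
\begin{equation}\label{cof}
\cof H+\frac{\eps\tau}{c(H)}I=\big(1+\eps\tau w(\mu)\big)\big[I+F(\mu)(I-e_ke_k^T)\big].
\end{equation}
By (A), $w(\mu)\to\infty$ as $\mu\to\infty$. For small $\eps$ there is thus $\mu_+>1$ with $\eps(s+\eps)w(\mu_+)=1$, and $\mu_+\to\infty$ as $\eps\to0$.

Let $\mu_0(y)$ be smooth and periodic with values in $[\mu_-,\mu_+]$, and equal to $\mu_-$, $1$, $\mu_+$ on three intervals. Let $\rho_-,\rho_1,\rho_+$ be smooth periodic probability densities supported in these intervals. Let $\rho_*$ be a smooth positive probability density with $\int(\mu_0-1)\rho_*=0$. For $0\leq\delta<1$ put
\[
t_-=\frac{\beta}{1-\mu_-},\qquad t_+=\frac{\beta}{\mu_+-1},\qquad\rho=(1-\delta)\big(t_-\rho_-+(1-t_--t_+)\rho_1+t_+\rho_+\big)+\delta\rho_* .
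\]
For small $\eps$ we have $t_-+t_+<1$. Then $\rho(x,\cdot)$ is a probability density, and $\int(\mu_0-1)\rho\,dy=0$. Define
\[
\bar F(x,\tau)=\int_0^1F\big(1+\chi(x)(\mu_0(y)-1)\big)\rho(x,y)\,dy .
\]
For $\delta=0$, since $\chi=1$ wherever $\beta\neq0$,
\[
\bar F=\beta(x)\Big[\frac{s+\eps}{\tau+s+\eps}-\frac1{1+\eps\tau w(\mu_-)}\Big]\longrightarrow-\beta(x)\sigma_s(\tau)\quad\text{in }C^2\text{ as }\eps\to0 .
\]
Also $\bar F$ is affine in $\delta$. By the persistence principle, for every small $\eps$ we can fix $\delta>0$ such that
\[
\bar b=I+\sum_r\bar F_r\,(I-e_{k_r}e_{k_r}^T)
\]
is resonant. With $Y_\rho$ as in the proof of Lemma~\ref{lemL}, set
\[
\mu(x,y)=1+\chi(x)\big(\mu_0(Y_\rho(x,y))-1\big).
\]
This function is smooth and periodic in $y$, has values in $[\mu_-,\mu_+]$, and has mean one. The mean of $F(\mu(x,\cdot))$ is $\bar F$.

\emph{Ellipticity.} The entries of the bracket in \eqref{cof} are $1$ and $(\mu+\eps\tau w)/(1+\eps\tau w)$. Let $\phi=\arg\tau\in(0,\pi)$. For $\mu\geq1$ the quotient has argument in $(-\phi,0]$. For $\mu_-\leq\mu\leq1$ its argument is $O(\eps)$, since $w$ is bounded on this fixed interval. So for small $\eps$, all the entries multiplied by $e^{\ii\phi/2}$ have positive real part, for $\tau\in\overline\Theta$ and $\mu\in[\mu_-,\mu_+]$.

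\emph{The convex function.} Let $\psi_r(x,y)$ be the periodic solution with mean zero of $\partial_y^2\psi_r=\mu_r-1$. It vanishes for $x\notin\supp\chi_r$. Put
\[
u_n(x)=\tfrac12|x|^2+n^{-2}\sum_r\psi_r(x,nx_{k_r}).
\]
Then $u_n\to|x|^2/2$ in $C^1$. Near $\supp\chi_r$, with $k=k_r$, the Hessian $D^2u_n$ is a smooth function of $(x,nx_k,1/n)$, periodic in the second argument. When the third argument is zero this function equals $I+(\mu_r-1)e_ke_k^T$. Outside the supports $D^2u_n=I$. Hence $u_n$ is admissible for large $n$.

Let $b^n$ be the matrix $\cof D^2u_n+\eps\tau\,c(D^2u_n)^{-1}I$, divided by its $(k_r,k_r)$ entry on $\supp\chi_r$ and by $1+\eps\tau/c(I)$ elsewhere. The divisor is smooth because the supports are disjoint. It does not vanish because $\Im\tau>0$.

We check Lemma~\ref{lemH} near $\supp\chi_r$. The entry $b^n_{kk}$ equals $1$. For $i,j\neq k$, condition i) involves no derivative in $x_k$. For $j\neq k$, \eqref{cof} shows that $b^n_{kj}$ is $1/n$ times a smooth function of $(x,nx_k,1/n,\tau)$, and i) involves at most one derivative in $x_k$. So i) holds. Condition ii) follows from the ellipticity just verified, and iii) holds with limit $\bar b$.

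Thus $b^n$ is resonant for large $n$. Fix such an $n$ and put $u=u_n$. The equation $L_{b^n}(\tau)v=0$ is equivalent to $A:D^2v=-\eps\tau\Delta v$, that is, to $B_uv=-\eps\tau v$. The theorem follows with $z_j=-\eps\tau_j'$.
\end{proof}

\begin{theorem}\label{th2}
Let $d\geq3$ and let $\Omega$ be bounded and convex. For every Poisson iteration there is an admissible $u$ such that $I-B_u$ has spectral radius greater than one on $X$. If (A) holds, $u$ can be chosen so that $I-\omega B_u$ has an eigenvalue of modulus greater than one for every $\omega>0$.
\end{theorem}

\begin{proof}
If (A) holds, apply Theorem~\ref{th1} with $m=1$, $\zeta_1=-1-\ii$ and $\eta=1/2$. Then $\Re z_1<0$, so $|1-\omega z_1|>1$ for all $\omega>0$.

In general, we may suppose that the spectral radius is at most one for every quadratic $u=\frac12x^THx$ with $H$ positive definite, since otherwise there is nothing to prove. For such $u$ the matrix $A$ is constant and $B=S$ is self-adjoint, so $0\leq S\leq2$. Testing with $\varphi(x)e^{\ii n\xi\cdot x}$, $\varphi\in C_c^\infty(\Omega)$, and letting $n\to\infty$ gives $0\leq c(H)\cof H\leq2I$. Hence $c>0$ and $c(I+te_ke_k^T)\leq2/(1+t)$. So (A) holds, and the first case applies.
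\end{proof}

\begin{remark}
By Remark~\ref{rem2d}, Theorem~\ref{th2} is false for $d=2$. For $d\geq3$ its proof gives a dichotomy. Either the iteration is already unstable at a quadratic solution, or it has an instability that no damping removes. The L-scheme with a fixed parameter is of the first kind. This agrees with its convergence theory \cite{Aw2,KMMT}, in which the parameter depends on the solution.
\end{remark}

\section{Vector extrapolation methods}\label{sec4}

In this section $\Omega=(0,1)^d$, $d\geq3$, $c>0$, and $u$ is admissible.

\subsection{B-splines, IGA and multigrid}

Consider the tensor product splines of degree $p$ and class $C^{p-1}$ on uniform open knot vectors with mesh size $h$. Let $V_h$ be the subspace of those that vanish on $\partial\Omega$; it is complexified when we speak of eigenvalues. The orthogonal projectors $P_h:X\to V_h$ converge strongly to $I$. The boundary data are imposed through a standard tensor product quasi-interpolant $\Pi_h$ with $\|u-\Pi_hu\|_{W^{k,\infty}}\leq Ch^{p+1-k}$ for $k\leq2$. We also use the usual inverse inequalities and the $L^2$ stability of the B-spline basis \cite{Sch}. Integrals are evaluated exactly.

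For $s\in\Pi_hu+V_h$ with $D^2s$ uniformly close to $D^2u$, define $F_h(s)\in V_h$ by
\[
(F_h(s),\varphi)_1=(\Phi(D^2s,f)-\Delta s,\varphi)_0,\qquad\varphi\in V_h .
\]
The Galerkin version of one step of \eqref{Picard} is $s\mapsto s-F_h(s)$. If the Poisson problem is solved by multigrid cycles started at $s$, with total error propagation operator $E_h$, the step becomes
\begin{equation}\label{Gh}
G_h(s)=s-(I-E_h)F_h(s).
\end{equation}
A direct solver corresponds to $E_h=0$. We shall only require the energy norm $\|E_h\|$ to be below a threshold independent of $h$. A fixed number of uniformly convergent V-cycles achieves this.

\begin{lem}\label{lemG}
Let $h\to0$ along a sequence, and let $B_h:V_h\to V_h$ be linear with $\|B_h-P_hB|_{V_h}\|\to0$.
\begin{itemize}
\item[i)] Each nonreal eigenvalue of $B$ is a limit of eigenvalues of $B_h$. Corresponding unit eigenvectors converge in $X$, along subsequences, to eigenvectors of $B$.
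\item[ii)] Let $Z\subset\C$ be compact and disjoint from $[a_-,a_+]$ and from the spectrum of $B$. Then $\|(B_h-z)^{-1}\|\leq C$ for $z\in Z$ and small $h$, where $C$ depends only on $u$, $\Phi$ and $Z$.
\end{itemize}
\end{lem}

\begin{proof}
Put $S_h=B_h-P_hK|_{V_h}$. It differs by $o(1)$ in norm from the self-adjoint operator $P_hS|_{V_h}$. On compact sets disjoint from $[a_-,a_+]$, the operators $R_h(z)=(S_h-z)^{-1}P_h$ are therefore bounded by $2/\dist(z,[a_-,a_+])$ for small $h$. They converge strongly to $(S-z)^{-1}$, because $(S_h-z)P_hv-P_h(S-z)v\to0$ for every $v\in X$. Since $K$ is compact,
\[
T_h(z):=I+R_h(z)K\longrightarrow T(z):=I+(S-z)^{-1}K=(S-z)^{-1}(B-z)
\]
in operator norm, locally uniformly in $z$. This implies (R). The kernel of $T_h(z)$ lies in $V_h$, and $B_h-z=(S_h-z)T_h(z)$ on $V_h$. Now i) follows from Lemma~\ref{lemR}, and ii) follows from $(B_h-z)^{-1}=T_h(z)^{-1}R_h(z)$ on $V_h$.
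\end{proof}

\begin{lem}\label{lemU}
Let $p>1+d/2$. For small $h$, $F_h$ has a locally unique zero $u_h$ with $\|u_h-u\|_{H^1}\leq Ch^p$. Moreover $D^2u_h\to D^2u$ uniformly, and $\|F_h'(u_h)-P_hB|_{V_h}\|\to0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lemG} with $Z=\{0\}$, the inverses of $P_hB|_{V_h}$ are uniformly bounded for small $h$. Taylor's formula at $D^2u$ and an integration by parts give
\[
\|F_h(\Pi_hu)\|_1\leq C\|\Pi_hu-u\|_{H^1}+C\|D^2(\Pi_hu-u)\|_{L^\infty}^2\leq Ch^p .
\]
Fix $R>0$ and let $\|s-\Pi_hu\|_1\leq Rh^p$. The inverse inequalities give
\[
\|D^2(s-u)\|_{L^\infty}\leq C_Rh^{p-1-d/2},\qquad\|D^2(s-u)\|_{L^d}\leq C_Rh^{p-d/2}.
\]
By the inequalities of H\"older and Sobolev, for $v,\varphi\in V_h$,
\[
|((F_h'(s)-B)v,\varphi)_1|\leq C\|D^2(s-u)\|_{L^d}\|D^2v\|_0\|\varphi\|_{L^{2d/(d-2)}}\leq C_Rh^{p-1-d/2}\|v\|_1\|\varphi\|_1 .
\]
For $R$ large and then $h$ small, $s\mapsto s-(P_hB|_{V_h})^{-1}F_h(s)$ is thus a contraction of this ball into itself. Its fixed point is $u_h$.
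\end{proof}

From now on $B_h=I-G_h'(u_h)=(I-E_h)F_h'(u_h)$. Lemma~\ref{lemG} applies to these operators along every sequence with $h\to0$ and $\|E_h\|\to0$.

\subsection{Description of the extrapolation methods}

Given a restart number $q$ and a point $x_k$, put $s_0=x_k$ and $s_{i+1}=G_h(s_i)$. A polynomial extrapolation method restarts from
\begin{equation}\label{extrap}
x_{k+1}=\sum_{i=0}^q\gamma_is_i,\qquad\sum_{i=0}^q\gamma_i=1 .
\end{equation}
Fixed real weights include the Picard method and its damped versions. We call the weights $(1,0,\dots,0)$ trivial.

In the rest of this section $\Delta s_i=s_{i+1}-s_i$ and $\Delta^2s_i=\Delta s_{i+1}-\Delta s_i$ are forward differences, and $\Delta^jS=[\Delta^js_0,\dots,\Delta^js_{q-1}]$. RRE and MPE take $x_{k+1}=s_0-\Delta S\,\xi$, where \cite{JS,MRS}
\begin{equation}\label{RRE}
(\Delta^2S^T\Delta^2S)\,\xi=\Delta^2S^T\Delta s_0\quad\text{(RRE)},\qquad(\Delta S^T\Delta^2S)\,\xi=\Delta S^T\Delta s_0\quad\text{(MPE)}.
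\end{equation}
Transposes refer to an inner product $\langle\cdot,\cdot\rangle$ on $V_h$. We allow the energy product, the $L^2$ product, and the Euclidean product of the control points. We multiply the last one by $h^d$, which does not change \eqref{RRE}. It then has the property that
\begin{equation}\label{Euclid}
\langle v_h,w_h\rangle\to(v,w)_0\quad\text{whenever }v_h\to v\text{ and }w_h\to w\text{ in }L^2 .
\end{equation}
Indeed, for $v,w\in C_c^\infty(\Omega)$, and for the splines whose control points are their values at the Greville points, this is the convergence of Riemann sums. The general case follows by density and the stability of the basis.

\subsection{Divergence, stagnation and convergence results}

\begin{theorem}\label{th3}
Let $\Omega=(0,1)^d$ with $d\geq3$, let the Poisson iteration satisfy (A), and let $Q\geq1$. There is an admissible $u$ with the following property. For each degree $p>1+d/2$ there are $h_0,\delta_0>0$ such that, for $h<h_0$, $\|E_h\|<\delta_0$, every $1\leq q\leq Q$ and each of the three inner products:
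\begin{itemize}
\item[i)] For all nontrivial fixed real weights, $u_h$ has a neighbourhood such that almost every orbit of \eqref{extrap} that starts in it eventually leaves it.
\item[ii)] There are an open ball $\mathcal B\subset V_h\setminus\{0\}$ and $\rho_0>0$ such that, for $x_0=u_h+\rho e$ with $e\in\mathcal B$ and $0<\rho<\rho_0$, restarted RRE is well defined and converges to a point $x_\infty$ with
\[
G_h(x_\infty)\neq x_\infty,\qquad\|x_\infty-u_h\|\geq\tfrac12\|x_0-u_h\| .
\]
\item[iii)] The points $x_\infty$ accumulate at $u_h$, and at each of them the MPE system has no solution.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m=2Q+1$ and $\theta_j=(2j-1)\pi/(2m)$ for $j=1,\dots,m$. The vectors $(\cos k\theta_j)_j$, $k=0,\dots,2Q$, form an orthogonal basis of $\R^m$. Hence the $2Q$ quadratic forms
\begin{equation}\label{forms}
\sum_{j=1}^mt_j^2\cos k\theta_j,\qquad k=1,\dots,2Q,
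\end{equation}
vanish at $t=(1,\dots,1)$, and their gradients there are independent. By the implicit function theorem, any $2Q$ quadratic forms with coefficients close enough to those of \eqref{forms} have a common zero with all $t_j\in(1/2,2)$.

Take $u$ and $\eps$ from Theorem~\ref{th1}, with $\zeta_j=e^{-\ii\theta_j}$ and with $\eta$ small in terms of $Q$. Use Lemma~\ref{lemG} and \eqref{Euclid} along arbitrary sequences with $h\to0$ and $\|E_h\|\to0$. We find that, for small $h$ and $\|E_h\|$, the operator $B_h$ is invertible and has distinct eigenvalues $z_j$ with $|z_j/\eps-\zeta_j|<\eta$. Their eigenvectors $v_j$ satisfy the inequality \eqref{orth} in the chosen inner product.

\emph{Proof of i).} The forms $\sum_jt_j^2\Re(z_j/\eps)^k$ are close to \eqref{forms}. So there are $t_j>0$ with $\sum_jt_j^2\Re z_j^k=0$ for $1\leq k\leq2Q$. The Jacobian of \eqref{extrap} at $u_h$ is $P(B_h)$, where $P(z)=\sum_i\gamma_i(1-z)^i$ is real and nonconstant, and $P(0)=1$. Hence $\sum_jt_j^2\Re P(z_j)=\sum_jt_j^2$. If all $|P(z_j)|\leq1$, this forces $P(z_j)=1$ at $m>q$ points, which is impossible. The Jacobian therefore has an eigenvalue of modulus greater than one.

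Split $V_h=V^+\oplus V^-$ according to the eigenvalues of $P(B_h)$ of modulus greater than one and the others, and use adapted norms. Consider two orbits in a small closed ball about $u_h$. If their difference $w$ satisfies $\|w^+\|\geq\|w^-\|$, then the next difference does too, and $\|w^+\|$ grows by a fixed factor greater than one. So the closed set of points whose orbits remain in the ball meets each translate of $V^+$ at most once. It has measure zero by Fubini's theorem.

\emph{A stagnating residual.} Multiply $v_j$ by a complex number so that $r_j=\Re v_j$ is a unit vector orthogonal to $\Im v_j$, and $\|\Im v_j\|\leq1$. Since $B_h^kr_j=\Re(z_j^kv_j)$, for $0\leq k\leq2Q$ we have
\[
\langle r_j,B_h^kr_j\rangle=\Re z_j^k,\qquad|\langle r_l,B_h^kr_j\rangle|\leq C_Q\,\eta\,\eps^k\quad(l\neq j).
\]
For $r=\sum_jt_jr_j$, the forms $\eps^{-k}\langle r,B_h^kr\rangle$ are thus close to \eqref{forms}, and the $r_j$ are independent. We obtain a real vector $r^*\neq0$ with
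\begin{equation}\label{moments}
\langle r^*,B_h^kr^*\rangle=0,\qquad k=1,\dots,2Q .
\end{equation}
The vectors $r^*,B_hr^*,\dots,B_h^qr^*$ are independent. Otherwise, as $B_h$ is invertible, there would be a polynomial $P$ of degree at most $q$ with $P(0)=1$ and $P(B_h)r^*=0$. But \eqref{moments} gives $\langle r^*,P(B_h)r^*\rangle=\|r^*\|^2$.

\emph{Proof of ii).} For $s_0=u_h+\rho e$, write $\Delta s_0=\rho r$, $\Delta S=\rho U$ and $\Delta^2S=\rho W$. Since $G_h$ is smooth and fixes $u_h$, the quantities $r,U,W$ are smooth functions of $(\rho,e)$, also at $\rho=0$. There they are linear in $e$:
\[
r=-B_he,\qquad U=[r,Jr,\dots,J^{q-1}r],\qquad W=-B_hU,\qquad J=I-B_h .
\]
Let $e^*=-B_h^{-1}r^*$. At $(0,e^*)$ the matrix $W$ has full rank, and $W^Tr=0$ by \eqref{moments}. Hence $\xi=(W^TW)^{-1}W^Tr$ is smooth near this point and vanishes at it. One cycle of RRE is the map $e\mapsto e-U\xi$.

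Differentiate at $(0,e^*)$ in the direction $\dot e=Ua$, with $a\in\R^q$. Then $\dot r=Wa$. The columns $-B_hJ^i\dot r$ of $\dot W$ lie in the span of $B_h^2r^*,\dots,B_h^{2q}r^*$, so $\dot W^Tr^*=0$. Therefore
\[
\dot\xi=(W^TW)^{-1}(\dot W^Tr^*+W^T\dot r)=a .
\]
In other words, $(\partial_e\xi)\,U=I$ at $(0,e^*)$. By continuity there are $R\leq\|e^*\|/3$, $\rho_0$ and $C$ such that, for $0\leq\rho\leq\rho_0$ and all $e,e'$ within distance $R$ of $e^*$, the matrix $W$ has full rank and
\[
r(\rho,e)\neq0,\qquad\|U(\rho,e)\|\leq C,\qquad\|I-\partial_e\xi(\rho,e')\,U(\rho,e)\|\leq\tfrac12 .
\]
Decrease $\rho_0$, and choose a ball $\mathcal B$ about $e^*$, so that $\|e-e^*\|+2C|\xi(\rho,e)|<R$ for $e\in\mathcal B$. Write $x_k=u_h+\rho e^{(k)}$ and $\xi_k=\xi(\rho,e^{(k)})$. The mean value theorem gives, by induction,
\[
\|e^{(k+1)}-e^{(k)}\|\leq C|\xi_k|,\qquad\|e^{(k+1)}-e^*\|<R,\qquad|\xi_{k+1}|\leq\tfrac12|\xi_k| .
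\]
So $e^{(k)}$ converges to a point $e^{(\infty)}$ at which $\xi=0$ and $r\neq0$. Moreover $\|e^{(\infty)}\|\geq\frac23\|e^*\|\geq\frac12\|e^{(0)}\|$.

\emph{Proof of iii).} We have $x_\infty-u_h=O(\rho)$. At $x_\infty$ the equality $\xi=0$ means that $\Delta^2S^T\Delta s_0=0$. The first equation of the MPE system then reads $0=\|\Delta s_0\|^2$, which is false.
\end{proof}

In Theorem~\ref{th3} the problem is chosen after the restart number. A standard approximation argument shows that this order cannot be reversed for fixed weights.

\begin{theorem}\label{th4}
Let $\Omega=(0,1)^d$ with $d\geq3$, let $c>0$, and let $u$ be admissible. There are $q$ and real weights $\gamma_0,\dots,\gamma_q$ with sum one, independent of $h$ and $p$, with the following property. For each $p>1+d/2$ and for sufficiently small $h$ and $\|E_h\|$, the iteration \eqref{extrap} satisfies
\[
\|x_{k+1}-u_h\|_1\leq\tfrac12\|x_k-u_h\|_1
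\]
in a neighbourhood of $u_h$, which may depend on the discretization.
\end{theorem}

\begin{proof}
Choose a closed rectangle, symmetric about the real axis, that contains $[a_-,a_+]$ in its interior, avoids $0$, and has no point of the spectrum of $B$ on its boundary. Only finitely many eigenvalues lie outside it. Surround them by small disjoint closed discs of equal radius that avoid $0$ and the rectangle. The union $Z$ of these sets is symmetric about the real axis and has connected complement.

The operators $B_h$ are bounded by $\|B\|+1$ for small $h$ and $\|E_h\|$. By Lemma~\ref{lemG} ii), their spectra then lie in the interior of $Z$, and their resolvents are bounded on $\partial Z$ independently of $h$ and $p$. Cauchy's formula gives $\|P(B_h)\|\leq C\max_Z|P|$ for every polynomial $P$.

By Runge's theorem, $1/z$ is a uniform limit on $Z$ of polynomials $\tilde P$, which may be taken real by symmetry. So some $P(z)=1-z\tilde P(z)$ satisfies $C\max_Z|P|\leq1/4$. Define the weights by $P(z)=\sum_i\gamma_i(1-z)^i$. The Jacobian of \eqref{extrap} at $u_h$ then has norm at most $1/4$, and the result follows.
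\end{proof}

\section{Conclusion}\label{sec5}

The linear stability of a Poisson iteration at all smooth uniformly convex solutions of the Monge--Amp\`ere equation is a planar phenomenon. In dimension three and higher, every iteration in the sense of Definition~\ref{defP} is unstable at some such solution. For the iterations of Froese--Oberman and Awanou, damping does not remove this defect. For spline degrees $p>1+d/2$ on fine meshes of the cube, neither does polynomial extrapolation with a restart number fixed in advance. Weights adapted to the problem do remove it, with a length independent of the mesh.

These are worst-case results. The construction uses a hierarchy of scales and yields strongly anisotropic Hessians, and the instability of the Picard step that it exhibits is weak, with a growth factor $1+O(\eps)$. We give no bound on the mesh size at which it becomes visible, and no numerical experiments. The results do not conflict with the planar computations of \cite{MRS}. It remains open how much anisotropy is needed for instability, and whether Anderson acceleration with a sliding window fails in the same way.

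\end{document}
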